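\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\gl}{\mathfrak{gl}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Span}{span}

\title[Identifiability with boundary conditions]{Local identifiability of evolution equations with periodic and no-flux boundary conditions}
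\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The algebraic theory of identifiability for partial differential equations says that a generic solution reveals exactly the coefficients of the input-output equations. We ask what more is revealed when the solution is known to satisfy periodic boundary conditions. For rational evolution systems in one space variable, without inputs, we show that local identifiability from the time derivatives of the outputs of $N$ experiments is decided by a rank condition on a computable Lie algebra. The result holds for generic initial profiles that avoid a certain hypersurface and are contractible in its complement; neither restriction can be dropped. A variant covers no-flux conditions for reflection-symmetric models. A model with $\ell$ parameters may need $\ell$ experiments, and further experiments add nothing. For reaction--diffusion systems with positive diffusivities the Lie algebra is solvable. If moreover no nontrivial linear combination of the reaction terms is affine, one experiment is as good as many.
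\end{abstract}

\maketitle

\section{Introduction}

Spatial models in biology and chemistry are often calibrated in a closed vessel, where only some combinations of the state variables can be measured. Structural identifiability asks whether such measurements determine the parameters. For ordinary differential equations (ODEs) there are complete algorithms, both local \cite{Sed} and global \cite{HOPY}. The coefficients of the input-output equations describe what can be learned from many experiments, and a single experiment may yield less \cite{OPPS}.

Byrne, Harrington, Ovchinnikov, Pogudin, Rahkooy and Soto \cite{BHOPRS} developed the algebraic theory for partial differential equations (PDEs), including models of the form
\begin{equation}\label{eq:model}
\Sigma=\begin{cases}
\partial_t\bv=\bff(\bk,\bv,\partial_x\bv,\partial_x^2\bv,\ldots),\\
\by=\bg(\bk,\bv,\partial_x\bv,\partial_x^2\bv,\ldots).
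\end{cases}
\end{equation}
Here $\bv=(v_1,\ldots,v_n)$ are the states, $\by$ the outputs, $\bk=(k_1,\ldots,k_\ell)$ the parameters, and $\bff,\bg$ are rational. They proved that the gap between one and many experiments disappears: a single generic solution identifies precisely the field generated by the input-output coefficients \cite[Theorem~1]{BHOPRS}. Boundary conditions enter their Wronskian test as a possible source of degeneracy, which might cause some of these coefficients to be lost.

Boundary conditions can also work in the opposite direction, because they constrain the hidden states of every competing explanation of the data. Consider
\begin{equation}\label{eq:intro}
u_t=u_{xx},\qquad v_t=2v_{xx}+k,\qquad y=u+v .
\end{equation}
Adding $\varepsilon(x^2+2t)$ to $u$ and subtracting it from $v$ preserves $y$ and changes $k$ to $k+2\varepsilon$. So $k$ is invisible to the input-output equations. Under periodic or no-flux conditions, however, $k$ is the rate of change of the mean of $y$. This suggests our question: \emph{which parameters become identifiable when the domain is closed, and is one experiment still enough?}

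We are not aware of an earlier general answer. Renardy, Kirschner and Eisenberg \cite{RKE} examine the effect of boundary conditions in a case study of age-structured epidemics. Browning, Ta\c{s}c\u{a}, Falc\'o and Baker \cite{BTFB} analyse partially observed systems on the assumption that the boundary supplies no information. Salmaniw and Browning \cite{SB} find initial and boundary conditions under which fully observed parabolic equations lose identifiability. Information carried by initial conditions is studied in \cite{CBB}.

We answer the question for local identifiability. Our test has three stages:
\begin{itemize}
\item extract a linear system $z_x=Az$ governing the variations of states and parameters that the outputs cannot see;
\item compute, by differentiation alone, a Lie algebra $\fh$ that describes the possible monodromies of this system;
\item test which parameter variations occur in the kernels of $N$ generic elements of $\fh$.
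\end{itemize}
Theorem~\ref{thm:ring} shows that this decides local identifiability from $N$ periodic experiments, and that $N=\ell$ is as good as any larger number. Theorem~\ref{thm:wall} does the same for no-flux conditions and reflection-symmetric models. In both theorems the data are the time derivatives of the outputs at $t=0$; Remarks~\ref{rem:record} and~\ref{rem:actual} relate them to actual solutions. The initial profiles are generic among \emph{admissible} ones, which avoid a hypersurface in jet space and do not wind around it. Without such a restriction there is no generic answer (Example~\ref{ex:limits}).

The gap between one and many experiments returns on a closed domain: some reaction--diffusion models need exactly $\ell$ experiments (Example~\ref{ex:sharp}). Theorem~\ref{thm:rd} shows that, for positive diffusivities and arbitrary outputs, a gap is possible only if a nontrivial linear combination of the reaction terms is affine. The information gained can also be subtler than the mass balance in \eqref{eq:intro}. In Example~\ref{ex:rot} a parameter is identifiable exactly when a hidden vector has an odd number of components.

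Several of our tools are borrowed. The matrices $\Gamma_1,\ldots,\Gamma_n$ below are Marvan's characteristic elements of a zero-curvature representation \cite{Mar1}, and their derivatives form Sakovich's cyclic basis \cite{Sak1,Sak2}. The use of torsion submodules, and the integrability of torsion $1$-forms, come from control theory \cite{Fli,AMP}.

Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:results} the theorems and their proofs. The resulting algorithm is stated in Section~\ref{sec:alg}, and Section~\ref{sec:ex} gives examples.

\section{From boundary conditions to differential algebra}\label{sec:prelim}

Let $\KK$ be $\RR$ or $\CC$, and let $F=\KK(\bk,\bv,\bv',\bv'',\ldots)$ with the derivation $D=\partial_x$. The model defines a second derivation $\partial_t$ of $F$, commuting with $D$, by $\partial_t\bk=0$ and $\partial_t\bv=\bff$. Put $\by_j=\partial_t^j\bg$, and let $E\subset F$ be the field generated over $\KK$ by the entries of all $D^i\by_j$. A function $h\in\KK(\bk)$ is identifiable in the algebraic sense of \cite{BHOPRS} if $h\in E$.

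\begin{definition}[Local identifiability]\label{def:ident}
An \emph{$N$-fold experiment} consists of a value $\bk\in\KK^\ell$, periods $L_1,\ldots,L_N>0$, and smooth $L_i$-periodic \emph{profiles} $\varphi_i\colon\RR\to\KK^n$ on which the common denominator $Q$ of $\bff,\bg$ has no zeros. Its \emph{record} consists of the periods and the functions $\by_j(\bk,\varphi_i)$ of $x$, for all $i$ and $j$. We use the $C^\infty$ topology on profiles, after rescaling the periods to $1$.

A function $h\in\KK(\bk)$ is \emph{locally identifiable} at an experiment if it is defined and constant on the set of sufficiently close experiments with the same record.
\end{definition}

\begin{remark}\label{rem:record}
The record is the output of the solution in formal power series in $t$ with initial value $\varphi_i$. Smooth solutions with equal outputs on a time interval $[0,t_0)$ have equal records. Hence a positive answer always applies to actual solutions. For negative answers see Remark~\ref{rem:actual}.
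\end{remark}

The module of K\"ahler differentials $\Omega=\Omega_{F/E}$ is a left module over the ring $F[D]$ of differential operators. It has generators $d\bk,d\bv$ and relations $D\,d\bk=0$, $d\by_j=0$. Since $F[D]$ is left and right Euclidean, diagonal reduction \cite[Chapter~3]{Jac} gives
\begin{equation}\label{eq:split}
\Omega\cong T\oplus F[D]^m,
\end{equation}
where the torsion submodule $T$ has finite dimension $r$ over $F$. The entries of $d\bk$ lie in $T$.

\begin{definition}[Hidden linear system]
Choose a basis of $T$, written as a column $\omega$. Define matrices $A$ and $C$ over $F$ by
\[
D\omega=A\omega,\qquad d\bk=C\omega .
\]
We put $s=\operatorname{rank}C=\operatorname{trdeg}(E(\bk)/E)\le\ell$. This is the number of parameter directions that are not algebraically identifiable.
\end{definition}

Let $\delta$ be the differential of $F$ over $\KK(\bk)$, so that the $\delta v_i^{(j)}$ form a basis of $1$-forms. On matrices and matrix-valued forms put $\nabla X=DX-[A,X]$. Applying $\nabla$ to a nonzero $1$-form raises its order in $\delta\bv$ by exactly one. Therefore
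\begin{equation}\label{eq:U}
\text{if $\nabla\alpha$ involves only $\delta v_1,\ldots,\delta v_n$, then $\alpha=0$.}
\end{equation}
The same holds for $1$-forms with coefficients in any $F[D]$-module. Integration by parts gives a decomposition, unique by \eqref{eq:U},
\begin{equation}\label{eq:ibp}
\delta A=\gamma+\nabla\beta,\qquad
\gamma=\sum_{i=1}^n\Gamma_i\,\delta v_i,\qquad
\beta=\sum_{i,j}B_{ij}\,\delta v_i^{(j)},
\end{equation}
where
\[
\Gamma_i=\sum_{l\ge0}(-\nabla)^l\frac{\partial A}{\partial v_i^{(l)}},\qquad
B_{ij}=\sum_{l>j}(-\nabla)^{l-j-1}\frac{\partial A}{\partial v_i^{(l)}}.
\]

\begin{definition}[Holonomy algebra]\label{def:hol}
Put $\Gamma_0=A-\sum_{i,j}B_{ij}v_i^{(j+1)}$ and
\[
\fh_0=\Span_F\{\nabla^j\Gamma_i\mid 1\le i\le n,\ j\ge0\},\qquad \fh=\fh_0+F\Gamma_0 .
\]
Let $\xi$ be a linear combination of a basis of $\fh$ with new indeterminates as coefficients. Form $N$ copies $(\xi_i,C_i)$ of $(\xi,C)$, using independent copies of these indeterminates and of $\bv,\bv',\ldots$, but the same $\bk$. Over the field of rational functions in all these variables, put
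\[
U_N=\bigcap_{i=1}^N C_i(\ker\xi_i).
\]
\end{definition}

We next specify where these constructions can be evaluated. As a differential subfield of $F$, the field $E$ is finitely generated with respect to $D$ \cite[Chapter~II, \S11]{Kol}, say by $Y=(\by_0,\ldots,\by_J)$. Choose a nonzero $S\in\KK\{Y\}$ such that $\by_{J+1}$ has entries in $\mathcal O=\KK\{Y\}[1/S]$; braces denote adjunction of all $D$-derivatives. Then $\mathcal O$ is stable under $\partial_t$. So $Y$ determines the record wherever $S\ne0$.

Let $\mathcal A$ be a characteristic set of the prime differential ideal of $D$-relations satisfied by $(\bk,\bv)$ over $E$, scaled to have coefficients in $\mathcal O$. Let $H$ be the product of its initials and separants. Ritt reduction takes every relation to zero. Hence, once $QH$ is inverted, $\mathcal A$ is a complete set of defining relations for the differential $\mathcal O$-algebra
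\begin{equation}\label{eq:P}
\mathcal P=\mathcal O\{\bk,\bv\}[1/(QH)]\subset F .
\end{equation}

Fix a nonzero $\Delta\in\KK[\bk]\{\bv\}$ such that, for $R=\KK[\bk]\{\bv\}[1/\Delta]$:
\begin{enumerate}
\item[(R1)] $Q$, $S$ and $H$ are units of $R$;
\item[(R2)] $\omega$, $A$, $C$ and the isomorphism \eqref{eq:split} are defined over $R$, where $\Omega$ is presented by $D\,d\bk=0$, $dY=0$;
\item[(R3)] some basis of $\fh$, chosen among $\Gamma_0$ and the $\nabla^j\Gamma_i$ with $i\geq1$, has a maximal minor that is a unit of $R$.
\end{enumerate}
Each condition asks us to invert finitely many elements, so $\Delta$ exists. Let $q$ bound the orders of the derivatives in all these data, $\mathcal A$ and $\beta$ included. For a value of $\bk$, let $\mathcal X_\bk$ be the set of $q$-jets $p\in\KK^{n(q+1)}$ with $\Delta(\bk,p)\ne0$.

\begin{definition}[Admissible experiments]
A profile $\varphi$ is \emph{admissible} if its jet $p(x)=(\varphi,\ldots,\varphi^{(q)})(x)$, $0\le x\le L$, is a contractible loop in $\mathcal X_\bk$. An experiment is admissible if all its profiles are.
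\end{definition}

Admissible experiments form an open set. If $\Delta$ is nonzero at a spatially constant state, every nearby profile is admissible. Over $\CC$ there are always admissible profiles.

\begin{proposition}
If $\KK=\CC$ and $\Delta(\bk,\cdot)\not\equiv0$, admissible profiles exist for every period $L$.
\end{proposition}

\begin{proof}
Let $\chi(x)=\exp(\sqrt{-1}\,a\sin x)$, where $a$ is a real zero of the Bessel function $J_0$. This function has modulus one, mean zero and winding number zero. Let $\chi_j$ be a periodic $j$-th primitive of $\chi$. Take as the $i$-th component of the profile
\[
c_{i0}+\sum_{j=1}^q c_{ij}\lambda_j^{-j}\chi_j(\lambda_jx),\qquad \lambda_j\in(2\pi/L)\mathbb N .
\]
Choose the positive numbers $c_{10},\ldots,c_{n0},c_{11},\ldots,c_{n1},\lambda_1,c_{12},\ldots,c_{nq},\lambda_q$ in this order, each large compared with its predecessors. The jet coordinate $p_{ij}(x)/c_{ij}$ is then within $1/2$ of $\chi(\lambda_jx)$, or of $1$ if $j=0$. So the loop is contractible in the product of the annuli $1/2\le|p_{ij}|/c_{ij}\le3/2$. On this product the lexicographically leading monomial of $\Delta$ dominates the sum of the others.
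\end{proof}

\section{Results}\label{sec:results}

\subsection{Identifiability with periodic boundary conditions}

We regard $dh$ as the row vector $(\partial h/\partial k_1,\ldots,\partial h/\partial k_\ell)$.

\begin{theorem}\label{thm:ring}
Let $\Sigma$ be a model of the form \eqref{eq:model}, $h\in\KK(\bk)$ and $N\ge1$. There is an open dense subset of the admissible $N$-fold experiments at each point of which
\[
\text{$h$ is locally identifiable}\iff dh\text{ vanishes on }U_N .
\]
Moreover, this condition is the same for all $N\ge\max(s,1)$.
\end{theorem}

The proof takes three lemmas. The first shows that $\fh$ is a Lie algebra, although no brackets were used to define it. The second shows that monodromies fill out the corresponding group. The third passes from linearized to nonlinear equations.

Put $\delta_\beta X=\delta X-[\beta,X]$, and let $\rho=\delta\beta-\beta\wedge\beta$ be the curvature of $\beta$. Let $\iota$ be the contraction $\delta v_i^{(j)}\mapsto v_i^{(j+1)}$, so that $\Gamma_0=A-\iota\beta$. For $X\in\gl_r(F)$, the definitions and \eqref{eq:ibp} give
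\begin{equation}\label{eq:ids}
\delta_\beta\nabla X=\nabla\delta_\beta X-[\gamma,X],\qquad
\nabla X=\iota\delta_\beta X-[\Gamma_0,X],\qquad
\nabla\Gamma_0=\iota\gamma .
\end{equation}

\begin{lemma}\label{lem:alg}
We have $[\fh,\fh]\subset\fh_0$. The forms $\rho$ and $\delta_\beta X$, for $X\in\fh$, have coefficients in $\fh_0$. Also $\delta C+C\beta=0$ and $C\fh=0$.
\end{lemma}

\begin{proof}
Adjoin to $F$ an $r\times r$ matrix $\Phi$ of indeterminates with $D\Phi=A\Phi$. Call the resulting field $\tilde F$, and let $\tilde\Omega$ be its module of differentials over $\KK(\bk)$. The entries of $\alpha=\delta\Phi\,\Phi^{-1}-\beta$ and the $\delta v_i^{(j)}$ form a basis of $\tilde\Omega$, and $\nabla\alpha=\gamma$ by \eqref{eq:ibp}. For a linear functional $\lambda$ on $\gl_r(\tilde F)$ we thus have
\[
D(\lambda(\alpha))=(\nabla\lambda)(\alpha)+\lambda(\gamma),
\qquad\text{where }(\nabla\lambda)(X)=D(\lambda(X))-\lambda(\nabla X).
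\]
So $W=\{\lambda(\alpha)\mid\lambda(\fh_0)=0\}$ is finite-dimensional and $D$-stable.

We claim that $W$ is the whole torsion submodule of $\tilde\Omega$. If a form has a nonzero component along the $\delta v_i^{(j)}$, the order of that component grows with each application of $D$, and the form is not torsion. A torsion form is therefore some $\lambda(\alpha)$ with $(\nabla^j\lambda)(\gamma)=0$ for all $j$. This says that $\lambda(\fh_0)=0$, as claimed.

Hence $\tilde\Omega/W$ is a free $\tilde F[D]$-module, say on generators $e_a$. Filter its exterior square over $\tilde F$ by giving $D^ie_a\wedge D^je_b$ degree $i+j$. Represent this element by the antisymmetrization of $\tau_1^i\tau_2^je_a\otimes e_b$. On leading terms $D$ then acts as multiplication by $\tau_1+\tau_2$, which is injective. So $\Lambda^2(\tilde\Omega/W)$ has no nonzero finite-dimensional $D$-stable subspace. The map $W\to\Lambda^2(\tilde\Omega/W)$ induced by $\delta$ is $\tilde F$-linear and commutes with $D$. It must be zero.

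Now $\delta\alpha=\alpha\wedge\alpha+\beta\wedge\alpha+\alpha\wedge\beta-\rho$. Modulo $W$ we can write $\alpha=\sum X_a\alpha_a$, where the $X_a$ form a basis of $\fh_0$, and the $\alpha_a$ together with the $\delta v_i^{(j)}$ form a basis of $\tilde\Omega/W$. If $\lambda(\fh_0)=0$, the vanishing of $\delta(\lambda(\alpha))$ modulo $W$ reads
\[
\sum_{a<b}\lambda([X_a,X_b])\,\alpha_a\wedge\alpha_b-\sum_a\lambda(\delta_\beta X_a)\wedge\alpha_a-\lambda(\rho)=0 .
\]
The three terms vanish separately. Thus $\fh_0$ is a Lie algebra, is stable under $\delta_\beta$, and contains the coefficients of $\rho$. The second identity in \eqref{eq:ids} gives $[\Gamma_0,\fh_0]\subset\fh_0$. The other two show that $\nabla\delta_\beta\Gamma_0$ has coefficients in $\fh_0$. By \eqref{eq:U}, applied in $\gl_r(F)/\fh_0$, so does $\delta_\beta\Gamma_0$.

Finally, $D\,d\bk=0$ gives $DC+CA=0$. The form $\theta=\delta C+C\beta$ then satisfies $D\theta+\theta A=-C\gamma$. By \eqref{eq:U}, $\theta=0$ and $C\gamma=0$. Contracting $\theta=0$ gives $C\Gamma_0=0$, and the identity $C\nabla X=D(CX)+CXA$ gives $C\fh_0=0$.
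\end{proof}

Fix $\bk$. By (R3), $\fh$ specializes to a bundle of Lie algebras $\fh(p)$ on $\mathcal X_\bk$, and Lemma~\ref{lem:alg} specializes with it. Let $G(p)\subset\mathrm{GL}_r(\KK)$ be the connected Lie group with Lie algebra $\fh(p)$. \emph{Parallel transport} along a path $p(x)$ is the solution of $P'=\beta(p')P$, $P(0)=I$. By Lemma~\ref{lem:alg}, conjugation by $P$ carries $\fh(p(0))$ to $\fh(p(x))$. Along a profile, $\Phi$ will denote the solution of $\Phi'=A\Phi$, $\Phi(0)=I$. The \emph{monodromy} of an $L$-periodic profile is $M=\Phi(L)$.

\begin{lemma}\label{lem:mono}
Let $\varphi$ be smooth on $[0,l]$, with its jet running in $\mathcal X_\bk$ from $p$ to $\tilde p$. Let $P$ be the parallel transport along any path homotopic to this one with fixed ends. Then $\Phi(l)\in P\,G(p)$.

Given a nonzero $\KK$-analytic function on $P\,G(p)$, one can make its value at $\Phi(l)$ nonzero by an arbitrarily small change of $l$ and $\varphi$ that keeps the germs at both ends fixed up to translation.
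\end{lemma}

\begin{proof}
Let $P_0(x)$ be the transport along the jet of $\varphi$. Since $A=\Gamma_0+\iota\beta$, the matrix $g=P_0^{-1}\Phi$ satisfies $g'=(P_0^{-1}\Gamma_0P_0)g$. The coefficient lies in $\fh(p)$, so $g(l)\in G(p)$. By the Ambrose--Singer theorem \cite[Chapter~II, Theorem~8.1]{KN}, the transports along contractible loops form a connected Lie group whose Lie algebra is spanned by transported values of the curvature. These lie in $\fh(p)$. Hence $P^{-1}P_0(l)\in G(p)$, which proves the first assertion.

Let $\psi$ be a variation of $\varphi$ supported in $(0,l)$. We have $(\Phi^{-1}X\Phi)'=\Phi^{-1}(\nabla X)\Phi$, so by \eqref{eq:ibp} the variation of $\Phi(l)$ is
\[
\Phi(l)\sum_i\int_0^l\Phi^{-1}\Gamma_i\Phi\,\psi_i\,dx .
\]
These variations form a finite-dimensional, hence closed, space $V$. It contains $\Phi(l)(\Phi^{-1}\Gamma_i\Phi)(x)$ for all $x\in[0,l]$. Differentiating at $x=l$ shows that it contains every $(\nabla^j\Gamma_i)(l)\,\Phi(l)$.

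Next stretch the profile to $\varphi(x-\varepsilon\chi(x))$ on $[0,l+\varepsilon]$, where $\chi=0$ near $0$ and $\chi=1$ near $l$. The moving endpoint contributes $A\Phi(l)$ to the variation, and the boundary term in \eqref{eq:ibp} contributes $-(\iota\beta)\Phi(l)$. Modulo $V$, the variation is therefore $\Gamma_0(\tilde p)\Phi(l)$.

Together these variations span, over $\KK$, the tangent space $\fh(\tilde p)\Phi(l)$ of $P\,G(p)$. Choose a smooth family with real parameters whose derivatives form a basis of that space. Its image is an open set if $\KK=\RR$, and a maximal totally real submanifold if $\KK=\CC$. In either case a nonzero analytic function on the connected manifold $P\,G(p)$ cannot vanish on it identically.
\end{proof}

For matrices $X_i$ and $C_i$, consider the linear system
\begin{equation}\label{eq:lin}
X_iz_i=0,\qquad C_iz_i=\kappa\qquad(1\le i\le N)
\end{equation}
in the unknowns $\kappa,z_1,\ldots,z_N$. By its \emph{two ranks} we mean its rank, and its rank after the equation $dh(\kappa)=0$ is adjoined. They agree exactly when $dh$ vanishes on $\bigcap C_i(\ker X_i)$. The two ranks of an admissible experiment are obtained from $X_i=M_i-I$ and $C_i=C(\bk,p_i)$, where $M_i$ is the monodromy of $\varphi_i$ and $p_i$ is its jet at $0$.

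\begin{lemma}\label{lem:fibre}
Suppose that both ranks are constant near an admissible experiment $e$. Then $h$ is locally identifiable at $e$ if and only if they agree.
\end{lemma}

\begin{proof}
The periods are fixed throughout. Call a variation $(\kappa,\psi_1,\ldots,\psi_N)$ of an experiment \emph{null} if the derivative of $Y$ along it vanishes.

\emph{Null variations.} Evaluation on a profile makes the smooth periodic functions an $R[D]$-module. Null variations of that profile are the homomorphisms into it from the module in (R2). They therefore correspond to pairs consisting of a periodic solution of $z'=Az$ and $m$ arbitrary periodic functions, with $\kappa=Cz$. So the null variations of an experiment are parametrized by the solutions of \eqref{eq:lin} together with $Nm$ arbitrary periodic functions.

Since \eqref{eq:lin} has constant rank, any null variation $a$ at $e$ extends to a smooth field $\mathcal V$ of null variations near $e$: extend the solution of \eqref{eq:lin} by Cramer's rule and keep the arbitrary functions fixed. Solve $de/d\varepsilon=\mathcal V(e)$ order by order in $\varepsilon$. For each $\nu$ this gives a polynomial curve $e(\varepsilon)=e+\varepsilon a+\cdots$ with
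\begin{equation}\label{eq:formal}
Y(e(\varepsilon))=Y(e)+O(\varepsilon^{\nu+1})\quad\text{in every $C^j$ norm.}
\end{equation}

\emph{Reduction to finitely many equations.} Evaluate the coefficients of $\mathcal A$ on the record of one profile of $e$. By \eqref{eq:P}, a nearby pair of parameters and profile has this record exactly when it satisfies the resulting differential equations. The leaders of $\mathcal A$ are derivatives of distinct variables. Let $\bu$ list the derivatives of these variables of order lower than their leaders, and let $\bc$ list the remaining variables. The Jacobian of $\mathcal A$ with respect to its leaders is triangular, with the separants on the diagonal. By the implicit function theorem, the equations near $e$ express the leaders through $\bu$ and $\bc$ and reduce to
\begin{equation}\label{eq:normal}
\bu'=Z(x,\bu,\bc,\ldots,\bc^{(q)}).
\end{equation}
Here $Z$ is smooth and periodic in $x$, and analytic in its other arguments.

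Let $\mathcal E$ be the Banach space of data $(\bu_i(0),\bc_i)_{i\le N}$ with $\bc_i$ periodic of class $C^q$, and place its origin at the data of $e$. Solve \eqref{eq:normal} for each $i$. Let $\Psi$ collect the defects $\bu_i(L_i)-\bu_i(0)$ and the differences between the $N$ resulting parameter values. Then $\Psi$ is an analytic map from a neighbourhood of $0$ in $\mathcal E$ to a finite-dimensional space. Its zeros with smooth $\bc_i$ are the nearby experiments with the same record as $e$. Linearizing shows that the smooth elements of $\mathcal E_0=\ker d\Psi(0)$ are the null variations at $e$.

\emph{Smoothness of the zero set.} Choose a complement $\mathcal E_1$ of $\mathcal E_0$ spanned by finitely many smooth elements. Projecting along it shows that smooth elements are dense in $\mathcal E_0$. Let $\pi$ be a projection onto $\im d\Psi(0)$. The equation $\pi\Psi(a+b)=0$ has a unique small solution $b=b(a)\in\mathcal E_1$, analytic in $a\in\mathcal E_0$.

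Suppose that $\Psi_0(a)=\Psi(a+b(a))$ is not identically zero. Let $\nu$ be the degree of its lowest homogeneous term, and choose a smooth $a$ at which that term is nonzero. By \eqref{eq:formal}, the curve $e(\varepsilon)$ satisfies $\mathcal A$, and so \eqref{eq:normal}, up to $O(\varepsilon^{\nu+1})$. Gronwall's inequality gives $\Psi=O(\varepsilon^{\nu+1})$ on its data. These data are thus within $O(\varepsilon^{\nu+1})$ of the graph of $b$. Hence $\Psi_0(\varepsilon a+O(\varepsilon^2))=O(\varepsilon^{\nu+1})$, a contradiction.

The zero set of $\Psi$ is therefore the graph of $b$. The curves $\varepsilon a+b(\varepsilon a)$ show that every null variation at $e$ is tangent to a curve of experiments with constant record. If the two ranks differ, $h$ varies along one of these curves. The same curves join $e$ to every nearby experiment with the same record, and their velocities are null variations. If the two ranks agree, $h$ is constant along all of them.
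\end{proof}

\begin{remark}\label{rem:actual}
If $m=0$, negative answers also apply to actual solutions. Suppose that a profile of $e$ is the initial value of a smooth periodic solution, and evaluate $\mathcal O$ on its output. There are no variables $\bc$, since $F$ has finite transcendence degree over $E$. The ring $\mathcal P$ is stable under $\partial_t$, so besides \eqref{eq:normal} we obtain an equation $\bu_t=\hat Z(x,t,\bu)$. The vector fields $\partial_x+Z\partial_\bu$ and $\partial_t+\hat Z\partial_\bu$ represent $D$ and $\partial_t$ on $\mathcal P$, so they commute. Integrating in $t$ extends every nearby periodic solution of \eqref{eq:normal} to a smooth periodic solution of $\Sigma$ with the same output for small $t$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Let $r_1,r_2$ be the two ranks of \eqref{eq:lin} for the generic matrices $\xi_i,C_i$. They agree exactly when $dh$ vanishes on $U_N$.

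Fix $\bk$ where $h$ is defined, and jets $p_i\in\mathcal X_\bk$. For $X_i\in\fh(p_i)$ the two ranks are at most $r_1,r_2$. For small $X_i$ they do not change when $X_i$ is replaced by $\exp X_i-I$, which is $X_i$ multiplied on the left by an invertible matrix. By analytic continuation on the connected group $\prod G(p_i)$, the ranks for $X_i=g_i-I$ are at most $r_1,r_2$ for all $g_i\in G(p_i)$. By Lemma~\ref{lem:mono} with $P=I$, this bound holds for every admissible experiment. Hence the admissible experiments with ranks exactly $r_1,r_2$ form an open set.

This set is dense. First move $(\bk,p_1,\ldots,p_N)$ slightly, into the Zariski open set where $r_1,r_2$ are attained by some $X_i\in\fh(p_i)$. They are then attained by arbitrarily small $X_i$. So the product of two suitable minors is a nonzero analytic function on $\prod G(p_i)$. Applying Lemma~\ref{lem:mono} to one profile at a time makes it nonzero at $(M_1,\ldots,M_N)$. Lemma~\ref{lem:fibre} now gives the first assertion.

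Since $\delta C=-C\beta$, the $s$-dimensional space $U_0=\im C$ does not depend on the jet. So $U_0\supset U_1\supset\cdots$, after extending scalars. If $U_N=U_{N+1}$, then $U_N\subset C_i(\ker\xi_i)$ for $i=N+1$, and by renaming variables for every $i>N$. The chain thus decreases strictly until it becomes constant, which takes at most $s$ steps.
\end{proof}

In particular, a gain of information requires states that remain hidden even when the parameters are known.

\begin{corollary}\label{cor:obs}
Suppose that $F$ is algebraic over $E(\bk)$. Then $h$ is locally identifiable at generic admissible $N$-fold experiments if and only if it is algebraic over $E$.
\end{corollary}

\begin{proof}
The entries of $d\bk$ span $\Omega$, so $C$ is injective. Lemma~\ref{lem:alg} gives $\fh=0$, and so $U_N=\im C$. The row $dh$ vanishes on $\im C$ exactly when the differential of $h$ is zero in $\Omega_{F/E}$.
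\end{proof}

\subsection{Identifiability with no-flux boundary conditions}

Let $\sigma$ be the involution $v_i^{(j)}\mapsto(-1)^jv_i^{(j)}$. We call $\Sigma$ \emph{symmetric} if $\sigma$ fixes $\bff$ and $\bg$, and we call a jet \emph{even} if $\sigma$ fixes it. A \emph{no-flux experiment} is one whose profiles are even functions. Equivalently, each profile is a smooth function on $[0,L/2]$ whose odd derivatives vanish at both ends. Local identifiability is defined as before, with only no-flux experiments as competitors.

For a reaction--diffusion system with nonzero diffusivities, every solution that is smooth up to the boundary and satisfies $\bv_x=0$ there has profiles of this kind. This follows inductively by differentiating the boundary conditions in $t$.

We choose $\Delta$ with $\sigma\Delta=\Delta$. A no-flux profile is \emph{admissible} if its jet on $[0,L/2]$ lies in $\mathcal X_\bk$ and is homotopic there, with fixed ends, to a path of even jets.

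\begin{theorem}\label{thm:wall}
Let $\Sigma$ be symmetric, and suppose that $\Delta$ does not vanish on all even jets. Set all odd derivatives of $\bv$ to zero in $C$, in $\Gamma_0$ and in the matrices $\nabla^{2j}\Gamma_i$ with $i\ge1$, $j\ge0$. Let $\fp$ be the span of $\Gamma_0$ and these $\nabla^{2j}\Gamma_i$. Then Theorem~\ref{thm:ring} holds for no-flux experiments, with $\fp$ in place of $\fh$ in the definition of $U_N$.
\end{theorem}

\begin{proof}
The involution $\sigma$ preserves $E$ and anticommutes with $D$, so it acts on $T$. Write $\sigma\omega=\Theta\omega$; by (R2), $\Theta$ has entries in $R$. We have $\sigma(\Theta)\Theta=I$ and $\sigma A=-(D\Theta+\Theta A)\Theta^{-1}$. Uniqueness in \eqref{eq:ibp} gives
\[
\sigma\beta=(\delta\Theta+\Theta\beta)\Theta^{-1},\qquad
\sigma(\nabla^j\Gamma_i)=(-1)^{j+1}\Theta(\nabla^j\Gamma_i)\Theta^{-1}\quad(0\le i\le n).
\]
At an even jet $p$, conjugation by $\Theta(p)$ is therefore an involution of $\fh(p)$ with $(-1)$-eigenspace $\fp(p)$. Along paths of even jets, $\delta_\beta\Theta=0$.

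Let $\varphi$ be an admissible no-flux profile with end jets $p,\tilde p$. If $z$ solves $z'=Az$, so does $\Theta(p(-x))z(-x)$. Together with $\Phi(L/2)=\Phi(-L/2)M$, this gives
\[
M=\Theta(p)\,\Phi(L/2)^{-1}\,\Theta(\tilde p)\,\Phi(L/2).
\]
By Lemma~\ref{lem:mono}, $\Phi(L/2)=Pg$, where $g\in G(p)$ and $P$ is a transport along even jets. Since $P^{-1}\Theta(\tilde p)P=\Theta(p)$, we obtain
\[
M=\Theta(p)\,g^{-1}\,\Theta(p)\,g .
\]
Every $g$ near $I$ can be written as $\exp(X_+)\exp(X/2)$, with $X_+$ commuting with $\Theta(p)$ and $X\in\fp(p)$. The last expression for $M$ then equals $\exp X$. The minors of \eqref{eq:lin} are analytic in $g_1,\ldots,g_N$. So the proof of Theorem~\ref{thm:ring}, with Lemma~\ref{lem:mono} applied on $[0,L_i/2]$, shows that the generic ranks for $\fp$ are attained on an open dense set of admissible no-flux experiments.

It remains to adapt Lemma~\ref{lem:fibre}, whose proof did not use contractibility. The mirror image of a null variation of an even profile is null and has the same $\kappa$. By averaging, even null variations realize the same vectors $\kappa$ as all null variations, and the field $\mathcal V$ can be taken even. Restrict $\Psi$ to data in which the $\bc_i$ are even and the entries of $\bu_i(0)$ of odd order vanish. A zero of this restriction gives even profiles, because their mirror images have the same record and the same data. The same holds for null variations. The rest of the proof, and the bound on $N$, are unchanged.
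\end{proof}

\subsection{Reaction--diffusion systems}

We now consider
\begin{equation}\label{eq:rd}
\partial_tv_i=d_i\,\partial_x^2v_i+b_i(\bk,v_1,\ldots,v_n),\qquad 1\le i\le n,
\end{equation}
with $d_i\in\KK(\bk)$, rational $b_i$, and arbitrary rational outputs.

\begin{theorem}\label{thm:rd}
Suppose that $d_i+d_j\ne0$ for all $i,j$, including $i=j$. Then $\fh$ is solvable.

Suppose also that no nontrivial $\KK(\bk)$-linear combination of $b_1,\ldots,b_n$ is affine in $\bv$. Then $\fh_0=0$ and $U_N=C(\ker\Gamma_0)$ for all $N\ge1$. Thus one generic admissible periodic experiment locally identifies the same functions as any number of them. When Theorem~\ref{thm:wall} applies, no-flux experiments give the same answer.
\end{theorem}

\begin{proof}
The space $T+\partial_tT$ is finite-dimensional and $D$-stable, so it equals $T$. Write $\partial_t\omega=\hat A\omega$ and $\nabla_t=\partial_t-\ad\hat A$. Since $D$ and $\partial_t$ commute, $\partial_tA=\nabla\hat A$, and $\nabla_t$ commutes with $\nabla$. The form $\tau=\delta\hat A-\nabla_t\beta$ satisfies
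\[
\delta_\beta\nabla_tX=\nabla_t\delta_\beta X-[\tau,X],\qquad \nabla\tau=\nabla_t\gamma .
\]
Write $\partial_i=\partial/\partial v_i$. Expanding $\nabla_t\gamma$ by \eqref{eq:rd}, integrating by parts and using \eqref{eq:U}, we find $\tau=\sum_jd_j(\Gamma_j\,\delta v_j'-\nabla\Gamma_j\,\delta v_j)$ and Marvan's determining equations
\begin{equation}\label{eq:det}
\nabla_t\Gamma_i+d_i\nabla^2\Gamma_i+\sum_l(\partial_ib_l)\Gamma_l=0,\qquad 1\le i\le n.
\end{equation}
Put $\mu_i=\delta_\beta\Gamma_i$ and apply $\delta_\beta$ to \eqref{eq:det}:
\begin{multline*}
\nabla_t\mu_i+d_i\nabla^2\mu_i+\sum_l(\partial_ib_l)\mu_l\\
=[\tau,\Gamma_i]+d_i\nabla[\gamma,\Gamma_i]+d_i[\gamma,\nabla\Gamma_i]-\sum_{j,l}(\partial_i\partial_jb_l)\Gamma_l\,\delta v_j .
\end{multline*}
The right side has order at most one in $\delta\bv$. Suppose that some $\mu_i$ contains a nonzero term $X\,\delta v_j^{(a)}$, with $a$ maximal over all $i,j$. Then the coefficient of $\delta v_j^{(a+2)}$ on the left is $(d_i+d_j)X\ne0$, which is impossible. So all $\mu_i$ vanish. The coefficients of $\delta v_j'$ and $\delta v_j$ on the right, together with \eqref{eq:ids}, now give
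\begin{equation}\label{eq:rel}
\begin{gathered}
[\Gamma_i,\Gamma_j]=0,\qquad \nabla\Gamma_i=[\Gamma_i,\Gamma_0],\\
(d_i+d_j)[\Gamma_j,\nabla\Gamma_i]=\sum_l(\partial_i\partial_jb_l)\Gamma_l\qquad(1\le i,j\le n).
\end{gathered}
\end{equation}

The Lie algebra generated by $\Gamma_0,\ldots,\Gamma_n$ is $\nabla$-stable, so it is $\fh$. For $i\geq1$, \eqref{eq:rel} shows that $(\ad\Gamma_i)^3$ kills these generators. Hence $\ad\Gamma_1,\ldots,\ad\Gamma_n$ are commuting nilpotent operators on $\fh$.

Let $\langle\cdot,\cdot\rangle$ be the Killing form of $\fh$. On the ideal $\fh_0$ it restricts to the Killing form of $\fh_0$. Both $\nabla$ and, by \eqref{eq:det}, $\nabla_t$ preserve $\fh_0$ and obey the Leibniz rule for the bracket. They therefore obey it for this form. We show by induction on $\nu$ that
\[
\langle\nabla^a\Gamma_i,\nabla^{\nu-a}\Gamma_j\rangle=0\qquad(0\le a\le\nu,\ 1\le i,j\le n).
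\]
The case $\nu=0$ follows from nilpotency. For $\nu\ge1$, differentiating the case $\nu-1$ shows that this pairing equals $(-1)^{\nu-a}\langle\nabla^\nu\Gamma_i,\Gamma_j\rangle$. For $\nu=1$ we have $\langle\nabla\Gamma_i,\Gamma_j\rangle=-\langle\Gamma_0,[\Gamma_i,\Gamma_j]\rangle=0$. For $\nu\ge2$, \eqref{eq:det} and the induction hypothesis give
\[
0=\partial_t\langle\nabla^{\nu-2}\Gamma_i,\Gamma_j\rangle=-(d_i+d_j)\langle\nabla^\nu\Gamma_i,\Gamma_j\rangle .
\]
So the Killing form of $\fh_0$ vanishes. By Cartan's criterion $\fh_0$ is solvable, and hence so is $\fh$.

For the second part, let $\Lambda=\{a\in F^n\mid\sum a_l\Gamma_l\in[\fh_0,\fh_0]\}$. Since $\mu_l=0$ and $[\fh_0,\fh_0]$ is $\delta_\beta$-stable, $\Lambda$ is stable under all $\partial/\partial v_i^{(j)}$. Its reduced echelon basis therefore has entries in $\KK(\bk)$. By \eqref{eq:rel}, $\Lambda$ contains every vector $(\partial_i\partial_jb_l)_l$. If $\Lambda\ne F^n$, some nonzero $c\in\KK(\bk)^n$ is orthogonal to $\Lambda$, and then $\sum c_lb_l$ is affine. This is excluded, so all $\Gamma_l$ with $l\geq 1$ lie in the $\nabla$-stable space $[\fh_0,\fh_0]$. Thus $\fh_0=[\fh_0,\fh_0]$, and solvability forces $\fh_0=0$.

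Lemma~\ref{lem:alg} now gives $\delta_\beta\Gamma_0=0$ and $\delta C+C\beta=0$. Parallel transport shows that $C(\ker\Gamma_0)$ is locally constant in the jet. All its copies therefore coincide, including those evaluated at even jets.
\end{proof}

\begin{remark}
The proof that $\fh$ is solvable uses only the equation $\partial_tA=\nabla\hat A$. It applies to every zero-curvature representation of \eqref{eq:rd} with entries in $F$, of any size and order. Compare Marvan's classification of scalar second-order equations with an irreducible $\mathfrak{sl}_2$-valued representation \cite{Mar2}.
\end{remark}

\section{Algorithm}\label{sec:alg}

For models with coefficients in $\mathbb Q$, Theorem~\ref{thm:ring} gives the following procedure. It needs neither input-output equations nor the set $\mathcal A$, which served only to describe the admissible profiles.

\medskip
\noindent\textbf{Input:} a model \eqref{eq:model}, a function $h\in\mathbb Q(\bk)$, and $N\ge1$.

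\noindent\textbf{Output:} whether $h$ is locally identifiable at generic admissible $N$-fold periodic experiments.

\begin{enumerate}
\item[\textbf{(1)}] Using row reduction over $F[D]$, adjoin the relations $d\by_0,d\by_1,\ldots$ to $D\,d\bk$. Stop when some $d\by_{j+1}$ adds nothing new.
\item[\textbf{(2)}] Reduce the relation matrix to diagonal form, and read off $A$ and $C$.
\item[\textbf{(3)}] Compute $\Gamma_0$ and the $\nabla^j\Gamma_i$ for $j<r^2$, and extract a basis of $\fh$.
\item[\textbf{(4)}] Compute the two ranks of \eqref{eq:lin} for $\xi_i,C_i$. Return ``locally identifiable'' if they agree, and ``not locally identifiable'' otherwise.
\end{enumerate}

Step (1) terminates because $F[D]$ is Noetherian. When it stops, the submodule of $\Omega_{F/\KK}$ generated so far is stable under $\partial_t$, so no relation is missed. In Step (3) the span grows with $j$ until it is $\nabla$-stable, so $j<r^2$ suffices. Under the hypotheses of Theorem~\ref{thm:wall}, replacing $\fh$ by $\fp$ gives the no-flux test.

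\section{Examples}\label{sec:ex}

All the examples have $m=0$, so Remark~\ref{rem:actual} applies. In Examples~\ref{ex:sharp}--\ref{ex:miura} the relations are linear in their leaders with constant initials, and one can take $\Delta=1$. Every profile is then admissible. We write $E_{ij}$ for the matrix units.

\subsection{Reaction--diffusion models}

\begin{example}[Competing species]
The competition model
\[
u_t=d_1u_{xx}+u(a_1-b_1u-c_1v),\qquad v_t=d_2v_{xx}+v(a_2-b_2u-c_2v)
\]
of \cite[Examples~3 and~4]{BHOPRS} satisfies both hypotheses of Theorem~\ref{thm:rd}. For any rational outputs, one generic admissible experiment is therefore as informative locally as many. If the output is $u$, the first equation determines $v$ from $u$ and the parameters. By Corollary~\ref{cor:obs}, periodicity then makes no further function locally identifiable at such experiments.
\end{example}

\begin{example}[A model that needs $\ell$ experiments]\label{ex:sharp}
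Observed precursors $u_1,\ldots,u_\ell$ produce a substance $v$, which is measured on top of an unknown background $w$:
\[
\partial_tu_i=\partial_x^2u_i,\qquad v_t=2v_{xx}+\sum k_iu_i,\qquad w_t=w_{xx}.
\]
The outputs are the $u_i$ and $y=v+w$. The quantity $a=y_t-y_{xx}=v_{xx}+\sum k_iu_i$ satisfies $a_t=2a_{xx}$, so later time derivatives give no new relations. We can take $\omega=(dv,dv',dk_1,\ldots,dk_\ell)$. Then $s=\ell$, and no nonconstant function of $\bk$ is algebraically identifiable.

Here $A=\Gamma_0=E_{12}-\sum u_iE_{2,i+2}$. The state $u_i$ gives $\Gamma_i=-E_{2,i+2}$ and $\nabla\Gamma_i=E_{1,i+2}$, and these matrices together with $\Gamma_0$ span $\fh$. For generic $\xi$ in $\fh$ or in $\fp$, the space $C(\ker\xi)$ is a generic hyperplane. So $U_N$ is a generic subspace of codimension $N$ for $N\le\ell$. Under either boundary condition, $\ell$ generic experiments identify all the parameters, while $\ell-1$ identify no nonconstant function of them. Concretely, each experiment supplies the single equation $\int a\,dx=\sum k_i\int u_i\,dx$. The bound on $N$ in Theorems~\ref{thm:ring} and~\ref{thm:wall} is thus sharp, and the second hypothesis of Theorem~\ref{thm:rd} cannot be omitted.
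\end{example}

\subsection{Other evolution equations}

\begin{example}[Transport with rotation]\label{ex:rot}
A vector $\bv\in\KK^\nu$ is carried around a ring, rotated by a static skew-symmetric matrix field $u(x)$, and fed at an unknown rate $k$:
\[
\bv_t=-\bv_x+u\bv+ke_1,\qquad u_t=0,\qquad \bw_t=0 .
\]
The outputs are $u$ and $\by=\bv+\bw$. With $\omega=(d\bv,dk)$ we have
\[
A=\Gamma_0=\begin{pmatrix}u&e_1\\0&0\end{pmatrix}.
\]
The $\Gamma_i$ with $i\ge1$ span $\mathfrak{so}_\nu$. Their first derivatives supply the translations orthogonal to $e_1$, and $\Gamma_0$ supplies the remaining one. So $\fh$ is the Lie algebra of Euclidean motions. The kernel of a generic element is given by $Xz+\kappa b=0$, with $X$ generic skew-symmetric and $b$ generic. This forces $\kappa=0$ exactly when $\nu$ is odd.

Thus one generic periodic experiment identifies $k$ if $\nu$ is odd, and no number of them does if $\nu$ is even. In the odd case the equation $\mathbf n'=u\mathbf n$ has a nonzero periodic solution, the axis of its monodromy, and
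\[
k\int_0^L\mathbf n\cdot e_1\,dx=\int_0^L\mathbf n\cdot\by_t\,dx .
\]
The weight $\mathbf n(x)$ depends on the values of $u$ around the whole ring.
\end{example}

\begin{example}[Miura transformation]\label{ex:miura}
For the model
\[
v_t=v_{xxx}-6(v^2+k)v_x,\qquad y=v_x+v^2+k,
\]
the output satisfies $y_t=y_{xxx}-6yy_x$ whatever the value of $k$ \cite{Miu}. With $\omega=(dv,dk)$ we get $A=-2vE_{11}-E_{12}$ and $\fh=\Span(E_{11},E_{12})$. A generic element of $\fh$ has a kernel vector with $\kappa\ne0$. So $k$ remains unidentifiable from any number of generic periodic experiments.

For ODEs, unidentifiability is commonly explained by symmetries of parameters and states \cite{BBOB}. Here no derivation of $F$ over $E$ that commutes with $D$ moves $k$. Such a derivation gives $z\in F^2$ with $Dz=Az$. The argument used for $C$ in Lemma~\ref{lem:alg} then gives $\fh z=0$, so $z=0$. This is why the test uses kernels of individual elements of $\fh$ rather than their common kernel.
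\end{example}

\begin{example}[Admissibility is needed]\label{ex:limits}
Let $u_t=w_t=0$. Over $\RR$, take the outputs $u$ and $y=uw+k$. If $u$ changes sign, $k$ is the value of $y$ at a zero of $u$. If $u$ has no zero, every $k$ fits the data. Both cases occur on open sets of profiles.

Over $\CC$, take the outputs $u$ and $y=uw_x-\frac12u_xw+k$, with $u$ nowhere zero. If $u$ has winding number zero, then $u^{-3/2}(y-k)$ is the derivative of the periodic function $u^{-1/2}w$. Its integral vanishes, which generically determines $k$. If $u$ has winding number one, the homogeneous equation for $w$ has monodromy $-1$, and a periodic $w$ exists for every $k$. So neither the avoidance of $\Delta=0$ nor contractibility can be removed from Theorem~\ref{thm:ring}.
\end{example}

\end{document}
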